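\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\cA}{\mathcal A}\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\uN}{\underline N}\newcommand{\tY}{\widetilde Y}
\newcommand{\hP}{\widehat P}\newcommand{\hQ}{\widehat Q}
\newcommand{\hB}{\widehat{\mathcal B}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Parametric-Rate Inference in Multidimensional Regression\\ with Dense Interactive Fixed-Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers linear regression on a multidimensional array whose fixed-effect is a sum of terms, each of low rank along a different dimension. No flattening of such an effect need have low rank. The class contains the low multilinear rank model of Freeman (2022), and pairwise fixed-effects with unknown loadings. The slope is estimated at the parametric rate, whatever the strength of the factors, given only an upper bound on their number. A one-step correction is asymptotically normal and unbiased once the dense factors dominate the noise level, a condition whose order cannot be lowered. Errors may be heteroskedastic and correlated in an unknown pattern. Neither sample splitting nor smoothness of the regressors in the fixed-effects is needed.
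\end{abstract}

\noindent\textbf{\textit{Keywords---}} Multidimensional panel data; interactive fixed-effects; slice rank

\section{Introduction}

In data indexed by product $i$, store $j$ and period $t$, much unobserved heterogeneity belongs to pairs of indices. A product has its own appeal in each store, and is advertised differently in each period. Additive fixed-effects allow for this only if each pairwise effect is constant over the remaining index, so that all stores respond equally to a campaign. Dropping that restriction gives
\begin{align}\label{intro}
Y_{ijt}=X_{ijt}'\beta+a_{ij}'f_t+b_{it}'g_j+c_{jt}'h_i+\varepsilon_{ijt},
\end{align}
where $a,b,c,f,g,h$ are unobserved vectors of bounded length, arbitrarily related to the regressors. The fixed-effect in \eqref{intro} has bounded \emph{slice rank} (Tao, 2016). The same structure is used for tensor denoising by Tomioka and Suzuki (2013).

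Let $N$ be the number of cells. Theorems 1--3 of Freeman (2022) prove $\sqrt N$ asymptotic normality of a weighted-within estimator when \emph{every} flattening of the fixed-effect has known bounded rank. They assume strong factors, a convergence rate for the part of $X$ explained by the fixed-effects, and an independence condition met by sample splitting. When only one, unknown, flattening has low rank, Corollary 1 there gives the rate $N^{-1/6}$ for a cubic array. Dense terms such as $a_{ij}'f_t$ are described there as costing asymptotic bias and a slower rate. In \eqref{intro} all three flattenings can have full rank, and a cubic array has of order $N^{2/3}\gg\sqrt N$ incidental parameters.

This paper makes three contributions. First, Theorem~\ref{thm:rate} obtains the rate $N^{-1/2}$ for all effects of bounded slice rank, in any number of dimensions and with no condition on factor strength. Second, Theorem~\ref{thm:normal} and Corollary~\ref{cor} extend Freeman's normal limit, with the same variance, to this class. Known ranks, the nuisance rate and sample splitting are not required. Third, Theorem~\ref{thm:lower} shows that the strength condition used for normality has the right order, and that Theorem~\ref{thm:rate} fails if local factors $\lambda_{ij}f_{jt}$ are admitted.

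The starting point is Freeman's device of differencing along every dimension. Projecting out $h$, $g$ and $f$ along their own dimensions removes the effect in \eqref{intro} exactly. Here the projections are chosen so that the moment condition for $\beta$ barely moves when any further directions are projected out. The true directions can then be added at little cost, even if the chosen ones are far from them. Comparing two candidates through their composition is an idea familiar from Goldenshluger and Lepski (2011).

Several ingredients come from work on the two-dimensional model of Bai (2009). Ahn, Lee and Schmidt (2013) use regressors from all periods as instruments, and Higgins (2021) projects the model on their span. Zhu (2019) obtains the parametric rate with weak factors under i.i.d.\ Gaussian errors and a factor model for $X$, and shows that weak factors can cost efficiency. Armstrong, Weidner and Zeleneev (2022) introduce weights of small spectral norm, which the instruments below generalise. Chen and Freeman (2026) also project out the covariances of the regressors with the estimated factors, and Step 2(b) below is a multidimensional counterpart. Freeman and Kristensen (2026) treat smooth two-way heterogeneity. These methods need a matrix of exactly or approximately low rank, which \eqref{intro} does not supply.

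In three dimensions, Kapetanios, Serlenga and Shin (2021), Feng, Gao, Liu and Peng (2024) and Jin, Lu and Su (2025) study hierarchical effects $\lambda_{ij}'f_t+\mu_{ij}'f_{it}+\pi_{ij}'f_{jt}$, mainly with heterogeneous slopes. That class is larger than \eqref{intro}, and their theory relies on strong factors. By Theorem~\ref{thm:lower}(ii), no method can attain the parametric rate on the whole of it.

Section~\ref{s:model} sets out the model and Section~\ref{s:est} the estimators. Section~\ref{s:disc} discusses sharpness and computation, and Section~\ref{s:conc} concludes. Proofs are in the appendix.

\section{Model}\label{s:model}

For tensors in $\mathbb R^{N_1\times\dots\times N_d}$ and $N=\prod_nN_n$, let
\[
Y=X\cdot\beta^0+\cA+\varepsilon,\qquad X\cdot\beta:=\sum_{k=1}^KX_k\beta_k .
\]
The analyst specifies a bound $r$ and a non-empty set $\cL\subseteq\{1,\dots,d\}$ of dimensions that may carry factors. The leading choice is all of them. Indices $n,l$ range over $\cL$, and $d,K,r$ are fixed. Throughout,
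\[
\uN:=\min_{n\in\cL}N_n\to\infty,\qquad \overline N:=\max_{n\in\cL}N_n\lesssim\sqrt N,\qquad \nu_n:=\sqrt{N/N_n}.
\]
The middle condition is Freeman's $N_n\lesssim N/N_n$. Results hold along every sequence of data generating processes satisfying the assumptions, and are uniform in that sense.

\begin{assumption}[Bounded slice rank]\label{a:rank}
$\cA=\sum_{n\in\cL}\cA^n$, where the factor-$n$ flattening of $\cA^n$ has rank at most $r$. Also $\|X_k\|_F=O_p(\sqrt N)$ for each $k$.
\end{assumption}

Let $\cF$ be a $\sigma$-field for which $X$ and $\cA$ are measurable.

\begin{assumption}[Errors]\label{a:err}
Conditionally on $\cF$, one of the following holds with a non-random constant $C$.
\begin{itemize}
\item[(a)] $\varepsilon$ is sub-Gaussian: $\E[\exp\ip T\varepsilon\mid\cF]\le\exp(C\|T\|_F^2)$ for every tensor $T$. In this case set $p=\infty$.
\item[(b)] $\varepsilon$ is a sum of at most $C$ tensors, each with independent mean zero entries whose $p$-th absolute moments are at most $C$, where $p>4$.
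\end{itemize}
\end{assumption}

Case (a) includes Gaussian errors with any covariance matrix of bounded spectral norm. The summands in (b) may depend on each other. Hence (b) includes finite moving averages and, by colouring, errors with any dependency graph of bounded degree.

\subsection{Notation and preliminaries}

The factor-$n$ flattening of $T$ is $T_{(n)}\in\mathbb R^{N_n\times N/N_n}$. The entrywise inner product and norm are $\ip\cdot\cdot$ and $\|\cdot\|_F$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix $B$ write $B^{[n]}T=T\times_nB$, so that $(B^{[n]}T)_{(n)}=BT_{(n)}$. Operators on different dimensions commute. The projection on a subspace $S$ is $P_S$, and $M_S=I-P_S$.

A \emph{frame} is a list $W=(W_n)_{n\in\cL}$ of subspaces $W_n\subseteq\mathbb R^{N_n}$. Its \emph{size} is $\max_n\dim W_n$. Sums and inclusions of frames are taken componentwise. Define the within transformations
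\[
\cM_W=\prod_nM_{W_n}^{[n]},\qquad \cM_W^{-n}=\prod_{l\ne n}M_{W_l}^{[l]} .
\]
The terms of $I-\cM_W=\sum_nP_{W_n}^{[n]}\prod_{l<n}M_{W_l}^{[l]}$ are mutually orthogonal projections. Hence
\begin{align}\label{basic}
\|T-\cM_WT\|_F^2\le\sum_n\dim(W_n)\|T_{(n)}\|^2,
\end{align}
and the rank condition in Assumption~\ref{a:rank} says exactly that $\cM_{V^0}\cA=0$ for some frame $V^0$ of size at most $r$.

\section{Estimation}\label{s:est}

\subsection{Instruments}

The instruments are versions of the regressors with their large singular values removed. Fix a constant $c$ and non-random sequences $\rho>0$ and $\bar z\in(0,\infty]$. Let $\cK$ be the compact convex set of tensors $T$ with entries bounded in absolute value by $\bar z$ and
\begin{align}\label{K}
\|T_{(n)}\|\le c\nu_n,\qquad \|T\times_na'\times_lb'\|_F\le c\rho\nu_n
\end{align}
for all $n$, all $l\ne n$ and all unit vectors $a,b$. The first bound implies $\|T\|_F\le c\sqrt N$, and implies the second if $\rho=1$. The cap $\bar z$ is used only for standard errors. Put $\bar\rho=\rho N^{1/p}$ if $|\cL|\ge2$, and $\bar\rho=0$ otherwise.

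\begin{assumption}[Non-singularity]\label{a:iv}
$Z_1,\dots,Z_K\in\cK$ are functions of $X$. The matrix $\widehat\Omega=(N^{-1}\ip{Z_k}{X_j})_{k,j}$ is invertible with probability approaching one (wpa1), and $\|\widehat\Omega^{-1}\|=O_p(1)$.
\end{assumption}

Such instruments exist whenever the regressors have an idiosyncratic component. Let $\rho_0=\uN^{-1/2}+\overline N/\sqrt N$.

\begin{proposition}\label{p:iv}
Let $X_k=\Gamma_k+\eta_k$, where $\|\Gamma_k\|_F=O_p(\sqrt N)$, $\ip{\eta_k}{\Gamma_j}=o_p(N)$, and $(N^{-1}\ip{\eta_k}{\eta_j})_{k,j}\to_p\Omega_X$, a positive definite constant. Let each $\eta_k$ be sub-Gaussian, or have independent mean zero entries with bounded fourth moments. Take $c$ large enough, and either $\rho=1$ or $\rho/\rho_0\to\infty$. Take $\bar z\to\infty$, faster than $\sqrt{\log N}$ in the sub-Gaussian case.
\begin{itemize}
\item[(i)] Any maximiser of $\lambda_{\min}(\widehat\Omega+\widehat\Omega')$ over $\cK^K$ satisfies Assumption~\ref{a:iv}.
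\item[(ii)] Suppose also that $\|\cM_W\Gamma_k\|_F=o_p(\sqrt N)$ for all $k$ and some frame with $\dim W_n=o_p(N_n)$. Then the Euclidean projections $Z_k$ of $X_k$ on $\cK$ satisfy $\|Z_k-\eta_k\|_F=o_p(\sqrt N)$ and $\widehat\Omega\to_p\Omega_X$.
\end{itemize}
\end{proposition}

Part (i) puts no structure on $\Gamma_k$. The condition in (ii) holds if the entries of $\Gamma_k$ are finite sums of terms $g(\varphi_{i_n},\psi_{i_{-n}})$, where the argument has the same fixed law in every cell and $g$ is square integrable. Indeed, such a $g$ is an $L^2$ limit of finite sums of products $g_1(\varphi)g_2(\psi)$, and the number of products can grow arbitrarily slowly.

\subsection{An estimator with the parametric rate}

Call $H=\prod_{n\in S}(a_nb_n')^{[n]}$, with $S\subseteq\cL$ and $\|a_n\|,\|b_n\|\le1$, an \emph{elementary operator} of support $S$ and order $|S|$. The identity has order zero. For $j=0,1,2$ define seminorms
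\[
|T|_j=\max_k\ \sup\big\{|\ip{Z_k}{HT}|:\ H\text{ elementary of order at least }j\big\},
\]
where an empty supremum is zero. Thus $|T|_0$ controls both the moments $\ip{Z_k}T$ and their response to removing further directions. Let $(\widetilde\beta,\widetilde V)$ minimise
\begin{align}\label{first}
|\cM_V(Y-X\cdot\beta)|_0
\end{align}
to within $\sqrt N$, over $\beta\in\mathbb R^K$ and frames $V$ of size at most $r$.

\begin{theorem}[Parametric rate]\label{thm:rate}
Under Assumptions~\ref{a:rank}--\ref{a:iv} and $\bar\rho=O(1)$,
\[
\|\widetilde\beta-\beta^0\|=O_p(N^{-1/2}).
\]
\end{theorem}

For sub-Gaussian errors $\rho=1$ suffices. Nothing is assumed about the size of $\cA$, the uniqueness of its decomposition, or which dimensions in $\cL$ actually carry factors.

\subsection{Asymptotic normality}

The estimator $\widetilde\beta$ may have a bias as large as its standard error. Removing it takes one more condition.

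\begin{assumption}[Strength of dense factors]\label{a:str}
$\|\cA\|_F=O_p(\sqrt N)$. For a non-random sequence $s$, there is an $\cF$-measurable frame $V^0$ of size at most $r$ with $\cM_{V^0}\cA=0$ such that, wpa1 and for each $n$, all nonzero singular values of $(\cM_{V^0}^{-n}\cA)_{(n)}$ are at least $s\nu_n$.
\end{assumption}

The scale $\nu_n$ is that of the noise $\|\varepsilon_{(n)}\|$, and only $s\to\infty$ will be needed. In \eqref{intro} with scalar factors, the singular value for $n=3$ is $\|f\|\,\|M_haM_g\|_F$. This is of order $\sqrt N=\sqrt{N_3}\,\nu_3$ for strong factors with non-degenerate pairwise loadings. A term whose fibres lie in $V^0$ along two dimensions drops out of every $\cM_{V^0}^{-n}\cA$, so it needs no lower bound on its strength.

For a given instrument $Z=Z_k$ define
\[
G_n(T)=T_{(n)}Z_{(n)}',\qquad [T;a]_n=\sup_H\|G_n(HT)'a\|,
\]
with the supremum over elementary $H$ whose support is non-empty and excludes $n$. For frames $U\subseteq V$ define
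\[
\Pi_{U,V}=\cM_V+\sum_n(P_{V_n}-P_{U_n})^{[n]}\cM_V^{-n}.
\]
This transformation removes whatever lies in $U$ along one dimension, or in $V$ along two.

\begin{algo}[Corrected estimator]\label{alg}
Choose a tuning sequence $\kappa$.
\begin{enumerate}
\item Compute $\widetilde\beta$ and $\tY=Y-X\cdot\widetilde\beta$. Carry out Steps 2 and 3 for each $Z=Z_k$.
\item For each $n$ form the block matrix $L_n=[\hP_n,\hQ_n]$ as follows.
\begin{itemize}
\item[(a)] $\hP_n$ projects on the left singular vectors of $\tY_{(n)}$ with singular values above $\kappa\nu_n$.
\item[(b)] Let $\hB_n$ be the compact set
\[
\big\{G_n(\cM_W^{-n}\tY)'a:\ \|a\|\le1,\ \operatorname{size}(W)\le2r,\ [\cM_W^{-n}\tY;a]_n\le\sqrt N\big\}.
\]
Starting from the zero subspace, repeatedly adjoin a point of $\hB_n$ farthest from the current span, as long as its distance exceeds $\kappa\sqrt N$. Let $\hQ_n$ project on the final span.
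\end{itemize}
\item Call frames $U\subseteq V$ of size at most $r$ \emph{feasible} if $\|(I-\hP_n)P_{U_n}\|\le\kappa^{-2}$ for all $n$. Among them choose $(\widehat U,\widehat V)$ to minimise $J(\Pi_{U,V}\tY)$, where
\[
J(T)=\kappa^2|T|_2+\max_n\|L_n'G_n(T)L_n\|.
\]
Set $\widehat m_k=\ip{Z_k}{\Pi_{\widehat U,\widehat V}\tY}$.
\item Return $\widehat\beta=\widetilde\beta+\widehat\Omega^{-1}\widehat m/N$.
\end{enumerate}
\end{algo}

Step 2(a) locates the factors roughly. Step 2(b) finds the directions in which an error in the factors would move the moment condition. Step 3 makes the moment insensitive to both sets of directions, and to all changes involving two or more dimensions.

\begin{theorem}[Asymptotic linearity]\label{thm:normal}
Let Assumptions~\ref{a:rank}--\ref{a:str} hold, and let
\[
\kappa\to\infty,\qquad \kappa^3/s\to0,\qquad \kappa^2(\bar\rho+\uN^{-1/2})\to0 .
\]
Then, with $i$ running over the $N$ cells and $Z_i=(Z_{1,i},\dots,Z_{K,i})'$,
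\[
\sqrt N(\widehat\beta-\beta^0)=\widehat\Omega^{-1}\frac1{\sqrt N}\sum_iZ_i\varepsilon_i+o_p(1).
\]
\end{theorem}

A suitable $\kappa$ exists whenever $s\to\infty$ and $\bar\rho\to0$. With sub-Gaussian errors, Proposition~\ref{p:iv} allows $\bar\rho\to0$ as soon as $\overline N=o(\sqrt N)$. For three proportional dimensions, strong factors and $p=8$, one can take $\rho=\uN^{-1/2}\log N$ and $\kappa=\log N$.

For standard errors let $\widehat\varepsilon=\cM_W\tY$, where $W$ minimises $\|\cM_W\tY\|_F$ over frames of size at most $r$. For an $N\times N$ matrix $w$ of weights put $\widehat\Sigma=N^{-1}\sum_{i,j}w_{ij}Z_iZ_j'\widehat\varepsilon_i\widehat\varepsilon_j$.

\begin{corollary}[Asymptotic distribution]\label{cor}
Let the conditions of Theorem~\ref{thm:normal} hold.
\begin{itemize}
\item[(i)] In the setting of Proposition~\ref{p:iv}(ii), let $\eta$ be $\cF$-measurable and $N^{-1/2}\sum_i\eta_i\varepsilon_i\to_d\mathcal N(0,\widetilde\Sigma)$. Then
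\[
\sqrt N(\widehat\beta-\beta^0)\to_d\mathcal N\big(0,\Omega_X^{-1}\widetilde\Sigma\,\Omega_X^{-1}\big).
\]
\item[(ii)] If $(1+\|w\|)\bar z=o(\sqrt{\uN})$, then $\widehat\Sigma$ differs by $o_p(1)$ from the same estimator computed with the true errors.
\item[(iii)] If $w=I$, $\bar z=o(\sqrt{\uN})$, and the errors are conditionally independent with variances bounded away from zero, then $\widehat\Sigma^{-1/2}\widehat\Omega\sqrt N(\widehat\beta-\beta^0)\to_d\mathcal N(0,I)$.
\end{itemize}
\end{corollary}

The central limit condition and the limit in (i) are those of Theorem 3 in Freeman (2022). The limit is that of the infeasible estimator that knows $\cA$ and the $\Gamma_k$. Part (iii) also applies to the instruments of Proposition~\ref{p:iv}(i), and so to unstructured $\Gamma_k$.

\section{Discussion and Implementation}\label{s:disc}

\subsection{Sharpness}

\begin{theorem}[Lower bounds]\label{thm:lower}
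Let $K=1$ and let $X$ have i.i.d.\ standard normal entries. Let $\mathbb P_\beta$ be the model with slope $\beta$, $\cA=0$, and i.i.d.\ standard normal errors independent of $X$.
\begin{itemize}
\item[(i)] Suppose an estimator satisfies $\sqrt N\check\beta-t\to_d\mathcal N(0,1)$ under $\mathbb P_{t/\sqrt N}$ for every real $t$. Then $\sqrt N(\check\beta-\beta^0)\to_d\mathcal N(c_0,1)$, with $c_0>0$, along a sequence of models with the same law of $X$ that satisfy Assumptions~\ref{a:rank}, \ref{a:err}(a) and \ref{a:str} with $r=1$ and $s=1/2$. Their error covariance matrices have eigenvalues in $[1/2,1]$.
\item[(ii)] Let $d=3$, keep the errors i.i.d.\ standard normal, and allow $\cA_{ijt}=\lambda_{ij}f_{jt}$. No estimator has error $o_p(N_2^{1/4}N^{-1/2})$ along every sequence of such models.
\end{itemize}
\end{theorem}

Part (i) is in the spirit of Zhu (2019). It shows that $\nu_n$ in Assumption~\ref{a:str} cannot be replaced by a sequence of smaller order. Part (ii) separates the two dense terms discussed by Freeman (2022). The parametric rate holds uniformly with $\lambda_{ij}f_t$, but not with $\lambda_{ij}f_{jt}$.

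\subsection{Computation and scope}

For $|\cL|\ge2$ the estimators involve tensor norms and global searches over subspaces, and no polynomial-time algorithm is claimed. In Freeman's model these searches can be avoided. One may take $\cL=\{n\}$ for the shortest dimension $n$, which needs no condition on the shape of the array.

\begin{proposition}\label{p:svd}
Let $\cL=\{n\}$. Theorems~\ref{thm:rate} and \ref{thm:normal} remain true after two changes. In \eqref{first}, take $V_n$ to be spanned by the $r$ leading left singular vectors of $(Y-X\cdot\beta)_{(n)}[Z_{1,(n)}',\dots,Z_{K,(n)}']$, and search over $\beta$ only. Replace Step 3 by
\[
\widehat m_k=\tr B-\tr\{(\hP_nB\hP_n)_r\},\qquad B=G_n(\tY)(I-\hQ_n),
\]
where $(\cdot)_r$ is the singular value decomposition truncated at rank $r$.
\end{proposition}

Here $\hB_n$ is an ellipsoid, so $\hQ_n$ simply projects on the right singular vectors of $G_n(\tY)$ with singular values above $\kappa\sqrt N$.

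For independent errors, Assumption~\ref{a:err} asks for fewer than the eight moments in Freeman (2022). For dependent errors the conditions are not nested, since summable covariances and eight moments do not imply Assumption~\ref{a:err}.

\section{Conclusion}\label{s:conc}

Low multilinear rank is not needed for parametric-rate inference in multidimensional panels. Bounded slice rank suffices for the rate, and a normal limit without bias follows when the dense factors dominate the noise. Efficient computation with several dense terms, and predetermined regressors, remain open.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs}

\subsection{Proofs of the main results}

The noise bounds used here are Lemmas~\ref{l:net} and \ref{l:noise} in Section~\ref{s:supp}. All sets and criteria are semialgebraic, so all selections can be made measurably.

We first record some algebra. Constants $C$ in it depend only on $d$ and the sizes of the frames involved. A product of elementary operators is elementary, and its support is the union of theirs. Each $P_{W_n}^{[n]}$ is a sum of $\dim W_n$ elementary operators with support $\{n\}$. Moreover $\ip Z{B^{[n]}T}=\tr\{BG_n(T)\}$ and $G_n(B^{[n]}T)=BG_n(T)$, so $\|G_n(T)\|\le|T|_1$. Expanding the products that define $\cM_W$ and $\cM_W^{-n}$ gives
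\begin{gather}
|\cM_WT|_j+|\cM_W^{-n}T|_j\le C|T|_j,\label{f1}\\
\Big|\ip Z{T-\cM_WT}-\sum_n\tr\{P_{W_n}G_n(T)\}\Big|\le C|T|_2,\label{f2}\\
\|G_n(\cM_W^{-n}T-T)'a\|+[\cM_W^{-n}T;a]_n\le C[T;a]_n\le C\|a\|\,|T|_2.\label{f3}
\end{gather}
In the expansion of $\Pi_{U,V}$ the first-order terms in $P_{V_n}$ cancel, so
\begin{align}\label{f4}
\Pi_{U,V}=I-\sum_nP_{U_n}^{[n]}+(\text{at most $C$ elementary operators of order}\ge2).
\end{align}
If $W\supseteq V$, then $M_{W_l}M_{V_l}=M_{W_l}$ and $M_{W_l}(P_{V_l}-P_{U_l})=0$. Hence
\begin{align}\label{f5}
\cM_W^{-n}\Pi_{U,V}=M_{U_n}^{[n]}\cM_W^{-n}.
\end{align}

\begin{proof}[\bf Proof of Proposition~\ref{p:iv}]
We first find $\eta_k^\circ$ that lies in $\cK$ wpa1 and has $\|\eta_k^\circ-\eta_k\|_F=o_p(\sqrt N)$. For a sub-Gaussian tensor of scale $v$, Lemma~\ref{l:net} bounds the two norms in \eqref{K}, wpa1, by $Cv\nu_n$ and by
\[
Cv\{N_n+N_l+N/(N_nN_l)\}^{1/2}\le2Cv\rho_0\nu_n .
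\]
Its largest entry is $O_p(v\sqrt{\log N})$. So $\eta_k^\circ=\eta_k$ works in the sub-Gaussian case.

In the independent case, truncate the entries at $\tau\to\infty$ and recentre them. The expected squared Frobenius error is $O(N/\tau^2)$. If $\tau$ grows slowly enough, the entrywise cap holds, and so does the second bound in \eqref{K} when $\rho/\rho_0\to\infty$. For the first bound, Lata\l a (2005) gives $\E\|\eta^\circ_{k,(n)}\|\le C(\sqrt{N_n}+\nu_n)$ for independent centred entries with bounded fourth moments. The variance of this convex 1-Lipschitz function is $O(\tau^2)$ by the convex Poincar\'e inequality (Boucheron, Lugosi and Massart, 2013, Chapter 3). Chebyshev's inequality finishes this step.

(i) The choice $Z_k=\eta_k^\circ$ gives $\widehat\Omega\to_p\Omega_X$. So the maximiser has $\lambda_{\min}(\widehat\Omega+\widehat\Omega')\ge\lambda_{\min}(\Omega_X)$ wpa1, which bounds $\|\widehat\Omega^{-1}\|$.

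(ii) By \eqref{basic}, $\sup_{T\in\cK}\|T-\cM_WT\|_F=o_p(\sqrt N)$. Hence, uniformly over $T\in\cK$,
\[
\ip{\Gamma_k}T=\ip{\cM_W\Gamma_k}T+\ip{\Gamma_k}{T-\cM_WT}=o_p(N).
\]
The projection inequality gives $\|Z_k-\eta_k^\circ\|_F^2\le\ip{X_k-\eta_k^\circ}{Z_k-\eta_k^\circ}=o_p(N)$. Both claims follow.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rate}]
Lemma~\ref{l:noise} gives $|\varepsilon|_0=O_p(\sqrt N)$. At $(\beta^0,V^0)$ the criterion \eqref{first} equals $|\cM_{V^0}\varepsilon|_0\le C|\varepsilon|_0$. It is therefore $O_p(\sqrt N)$ at $(\widetilde\beta,\widetilde V)$, which is all that is used below.

Let $W=\widetilde V+V^0$. Then $\cM_W\cA=0$ and $\cM_W=\cM_W\cM_{\widetilde V}$. By \eqref{f1}, for each $k$,
\[
|\ip{Z_k}{\cM_WX\cdot(\beta^0-\widetilde\beta)}|\le C|\cM_{\widetilde V}(Y-X\cdot\widetilde\beta)|_0+C|\varepsilon|_0=O_p(\sqrt N).
\]
By \eqref{basic} and \eqref{K}, $\|Z_k-\cM_WZ_k\|_F=O(\sqrt{N/\uN})$. So $N^{-1}\ip{Z_k}{\cM_WX_j}=\widehat\Omega_{kj}+o_p(1)$, and Assumption~\ref{a:iv} gives the result.
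\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:normal}]
Fix $Z=Z_k$. Write $\tY=\cA+e$ with $e=\varepsilon+X\cdot(\beta^0-\widetilde\beta)$. It suffices to prove
\begin{align}\label{goal}
\widehat m_k=\ip Ze+o_p(\sqrt N),
\end{align}
because $\ip Ze=\ip Z\varepsilon+N\{\widehat\Omega(\beta^0-\widetilde\beta)\}_k$.

Theorem~\ref{thm:rate} gives $\|e-\varepsilon\|_F=O_p(1)$, so $|e-\varepsilon|_1=O_p(\sqrt{N/\uN})$ by \eqref{K}. With Lemma~\ref{l:noise},
\begin{align}\label{e}
|e|_1=O_p(\sqrt N),\qquad \kappa^2|e|_2=o_p(\sqrt N),\qquad \|e_{(n)}\|=O_p(\nu_n).
\end{align}
Let $U_n^0$ be the column space of $(\cM_{V^0}^{-n}\cA)_{(n)}$. Since $\cM_{V^0}\cA=0$, we have $U^0\subseteq V^0$ and $\Pi_{U^0,V^0}\cA=0$. Also
\begin{align}\label{fib}
\cM_W^{-n}\cA=P_{U_n^0}^{[n]}\cM_W^{-n}\cA\qquad\text{whenever }W\supseteq V^0 .
\end{align}

\emph{Step 1: $\hB_n$ lies within $O_p(\sqrt N)$ of an $\cF$-measurable subspace $F_n$ of dimension at most $r$.}

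Put $g(a,W)=G_n(\cM_W^{-n}\cA)'a$. Call $(a,W)$ \emph{stable} if $a\in U_n^0$, $\|a\|\le1$, $W$ has size at most $3r$, and $[\cM_W^{-n}\cA;a]_n\le C_1\sqrt N$. Here $C_1$ is a large constant depending on $d$ and $r$. This definition does not involve $\varepsilon$.

The vectors $a$ occurring in stable pairs form a compact set. Choose stable pairs $(a_j,W^j)$, $j\le q\le r$, such that the $a_j$ are a basis of maximal volume for the span of this set. Let $F_n$ be the span of the $g(a_j,W^j)$. For any stable $(a,W)$, Cramer's rule gives $a=\sum_jt_ja_j$ with $|t_j|\le1$. The frame $\overline W=W+\sum_jW^j$ has size at most $3r(r+1)$. By \eqref{f3},
\[
\|g(a,W)-g(a,\overline W)\|\le C\sqrt N,\qquad \|g(a_j,W^j)-g(a_j,\overline W)\|\le C\sqrt N .
\]
Since $g(\cdot,\overline W)$ is linear, $g(a,W)$ is within $C\sqrt N$ of $F_n$.

Now let $b=G_n(\cM_W^{-n}\tY)'a$ with $(a,W)$ as in the definition of $\hB_n$, and put $W^+=W+V^0$. Apply \eqref{f3} to $T=\cM_W^{-n}\tY$ and the frame $W^+$, and then subtract the contribution of $e$. This gives
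\[
\|b-g(a,W^+)\|\le C(\sqrt N+|e|_1),\qquad [\cM_{W^+}^{-n}\cA;a]_n\le C(\sqrt N+|e|_2).
\]
By \eqref{fib}, neither left side changes if $a$ is replaced there by $P_{U_n^0}a$. On the event $|e|_2\le\sqrt N$ the pair $(P_{U_n^0}a,W^+)$ is therefore stable. Hence $\delta:=\sup_{b\in\hB_n}\|M_{F_n}b\|=O_p(\sqrt N)$.

\emph{Step 2: the noise is negligible in the selected directions.}

Let $b_1,b_2,\dots$ be the points selected from $\hB_n$, and $q_1,q_2,\dots$ their Gram--Schmidt orthonormalisation. Put $\ell_j=q_j'b_j>\kappa\sqrt N$. As in pivoted QR factorisation, the farthest-point rule gives $|q_i'b_j|\le\ell_i$ for $i<j$. From $\ell_jq_j=b_j-\sum_{i<j}(q_i'b_j)q_i$ and induction,
\[
\ell_j\|M_{F_n}q_j\|\le\delta+\sum_{i<j}\ell_i\|M_{F_n}q_i\|\le2^{j-1}\delta .
\]
Any $r+1$ orthonormal vectors have $\sum_j\|M_{F_n}q_j\|^2\ge1$. So wpa1 at most $r$ points are selected, and $\|M_{F_n}\hQ_n\|=O_p(1/\kappa)$.

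Let $E_n$ be spanned by the left singular vectors of $\cA_{(n)}$ with singular values above $\sqrt\kappa\,\nu_n$. Then $\dim E_n\le\|\cA\|_F^2/(\kappa\nu_n^2)=O_p(N_n/\kappa)$. Since $\tY_{(n)}\tY_{(n)}'\succeq\kappa^2\nu_n^2\hP_n$,
\[
\kappa\nu_n\|M_{E_n}\hP_n\|\le\|M_{E_n}\tY_{(n)}\|\le\sqrt\kappa\,\nu_n+\|e_{(n)}\| .
\]
Thus $S_n=E_n+F_n$ is $\cF$-measurable, has dimension $o_p(N_n)$, and satisfies $\|M_{S_n}L_n\|=o_p(1)$. For every feasible $U$, also $\|M_{S_n}P_{U_n}\|\le\|M_{S_n}\hP_n\|+\kappa^{-2}=o_p(1)$.

For all matrices $B_1,B_2$ with $N_n$ rows and norm at most 2,
\begin{align}\label{loc}
\|B_1'G_n(e)B_2\|\le4\|P_{S_n}G_n(e)P_{S_n}\|+2|e|_1(\|M_{S_n}B_1\|+\|M_{S_n}B_2\|).
\end{align}
The first term is $o_p(\sqrt N)$ by Lemma~\ref{l:noise}(iii) and the bound on $|e-\varepsilon|_1$. By \eqref{f4},
\begin{gather*}
\|G_n(\Pi_{U,V}e)-M_{U_n}G_n(e)\|\le C|e|_2,\\
|\ip Z{\Pi_{U,V}e-e}|\le r\sum_n\|P_{U_n}G_n(e)P_{U_n}\|+C|e|_2 .
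\end{gather*}
Apply \eqref{loc} with $(B_1,B_2)=(M_{U_n}L_n,L_n)$ and with $(P_{U_n},P_{U_n})$. Together with \eqref{e} this gives, uniformly over feasible pairs,
\begin{align}\label{noise}
J(\Pi_{U,V}e)=o_p(\sqrt N),\qquad \ip Z{\Pi_{U,V}e}=\ip Ze+o_p(\sqrt N).
\end{align}

\emph{Step 3: the remainder $R=\Pi_{\widehat U,\widehat V}\cA$ has a small criterion value.}

The matrix $(\cM_{V^0}^{-n}\cA)_{(n)}$ is $\cA_{(n)}$ multiplied on the right by a projection. So Assumption~\ref{a:str} gives $\cA_{(n)}\cA_{(n)}'\succeq s^2\nu_n^2P_{U_n^0}$ wpa1, and then
\[
s\nu_n\|(I-\hP_n)P_{U_n^0}\|\le\|(I-\hP_n)\cA_{(n)}\|\le\kappa\nu_n+\|e_{(n)}\| .
\]
As $\kappa^3/s\to0$, the pair $(U^0,V^0)$ is feasible wpa1. Since $J$ is a seminorm and $\Pi_{U^0,V^0}\tY=\Pi_{U^0,V^0}e$, minimality and \eqref{noise} give
\begin{align}\label{JR}
J(R)\le J(\Pi_{U^0,V^0}e)+J(\Pi_{\widehat U,\widehat V}e)=o_p(\sqrt N).
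\end{align}

\emph{Step 4: $\ip ZR=o_p(\sqrt N)$.}

Let $W=\widehat V+V^0$, which has size at most $2r$. By \eqref{f5} and \eqref{fib},
\begin{align}\label{R}
\cM_W^{-n}R=(M_{\widehat U_n}P_{U_n^0})^{[n]}\cM_W^{-n}\cA .
\end{align}
The range of $M_{\widehat U_n}P_{U_n^0}$ lies in $W_n$. Hence $\cM_WR=0$, and $D_n:=G_n(\cM_W^{-n}R)$ has rank at most $r$ and columns in $W_n$. By \eqref{f3}, $\|D_n-G_n(R)\|\le C|R|_2$. So \eqref{f2} and \eqref{JR} give
\[
\ip ZR=\sum_n\tr D_n+o_p(\sqrt N),\qquad \|L_n'D_nL_n\|=o_p(\sqrt N).
\]
Dropping the subscript $n$,
\[
\tr D=\tr(\hP D\hP)+\tr(\hQ D\hQ)-\tr(\hP D\hQ)+\tr\{(I-\hP)D(I-\hQ)\}.
\]
Each matrix on the right has rank at most $r$, so its trace is bounded by $r$ times its norm. The first three are blocks of $L'DL$. It remains to bound the norm of the fourth.

For a unit vector $x$ put $y=(I-\hP)x$ and $a=\frac12\kappa^2P_{U_n^0}M_{\widehat U_n}y$. When $(U^0,V^0)$ is feasible,
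\[
\|a\|\le\tfrac12\kappa^2\big\{\|P_{U_n^0}(I-\hP)\|+\|P_{\widehat U_n}(I-\hP)\|\big\}\le1 .
\]
By \eqref{R}, $[\cM_W^{-n}\cA;a]_n=\frac12\kappa^2[\cM_W^{-n}R;y]_n$. So \eqref{f3}, \eqref{e} and \eqref{JR} give
\[
[\cM_W^{-n}\tY;a]_n\le C\kappa^2|R|_2+C|e|_2=o_p(\sqrt N).
\]
Thus wpa1, for all $x$ at once, the vector
\[
G_n(\cM_W^{-n}\tY)'a=\tfrac12\kappa^2D'y+G_n(\cM_W^{-n}e)'a
\]
belongs to $\hB_n$. By the stopping rule it is within $\kappa\sqrt N$ of the range of $\hQ$. Taking the supremum over $x$,
\[
\|(I-\hP)D(I-\hQ)\|\le2\kappa^{-2}(\kappa\sqrt N+C|e|_1)=o_p(\sqrt N).
\]
This completes Step 4, and \eqref{goal} follows from \eqref{noise}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
(i) Assumption~\ref{a:err} implies $\E[\ip T\varepsilon^2\mid\cF]\le C\|T\|_F^2$ for $\cF$-measurable $T$. Hence $\ip{Z_k-\eta_k}\varepsilon=o_p(\sqrt N)$, and Theorem~\ref{thm:normal} applies.

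(ii) Let $\Delta=\widehat\varepsilon-e$. Then $\cM_{W+V^0}\Delta=0$ and $\|e+\Delta\|_F\le\|\cM_{V^0}e\|_F\le\|e\|_F$. Expanding the square and using \eqref{basic},
\[
\|\Delta\|_F\le2\|e-\cM_{W+V^0}e\|_F=O_p(\sqrt{N/\uN}).
\]
So $\sum_i\|Z_i(\widehat\varepsilon_i-\varepsilon_i)\|^2=O_p(\bar z^2N/\uN)$, while $\sum_i\|Z_i\varepsilon_i\|^2=O_p(N)$. The two versions of $\widehat\Sigma$ therefore differ by $O_p(\|w\|\bar z/\sqrt{\uN})$.

(iii) Let $\Sigma_N=N^{-1}\sum_iZ_iZ_i'\E[\varepsilon_i^2\mid\cF]$. Uniformly over unit $x$, $\|\widehat\Omega'x\|\le O_p(N^{-1/2})\|\sum_kx_kZ_k\|_F$. Hence $\|\Sigma_N^{-1}\|=O_p(1)$. Next, $N^{-2}\sum_i\|Z_i\|^4=O(\bar z^2/N)\to0$. With bounded fourth moments this gives the conditional Lyapunov condition, and also $N^{-1}\sum_iZ_iZ_i'\varepsilon_i^2=\Sigma_N+o_p(1)$. Now apply (ii) and Theorem~\ref{thm:normal}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
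Arrange the cells in $J$ matrices of order $m\times q$, where $m\lesssim q$. Let $u_1,\dots,u_J$ be independent and uniform on $\{\pm m^{-1/2}\}^m$. For a small constant $c_0>0$ put $h=c_0^2/\sqrt J$, $\theta^2=hm/q$ and $S_u=\theta(uu'-I/m)$. Let $\mathbb Q$ be the law of $(X,Y)$ when the $j$-th block is $Y_j=S_{u_j}X_j$ plus i.i.d.\ standard normal noise. This is a regression with effects $\theta u_ju_j'X_j$ and slope
\[
\beta^0=-\theta/m=-c_0J^{1/4}N^{-1/2}.
\]

We show that $\mathbb Q$ is contiguous to $\mathbb P_0$. For independent copies $u,v$ let $B=(S_uS_v+S_vS_u)/2$ and $\xi=m(u'v)^2$. Gaussian integration gives
\[
\E_{\mathbb P_0}(d\mathbb Q/d\mathbb P_0)^2=\{\E\det(I-2B)^{-q/2}\}^J .
\]
Here $\|B\|\le\theta^2\le1/4$, $\tr B=\theta^2(\xi-1)/m$ and $\|B\|_F\le\theta^2(|u'v|+3/m)$. Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, and $\theta^2\le Ch$,
\[
-\tfrac q2\log\det(I-2B)\le q\tr B+2q\|B\|_F^2\le h(\xi-1)+Ch^2(\xi+1).
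\]
As $\xi$ is the square of a normalised sum of random signs, $\E e^{t\xi}\le(1-2t)^{-1/2}\le e^{t+2t^2}$ for $0\le t\le1/4$. The second moment is therefore at most $\exp(CJh^2)=O(1)$, which proves contiguity.

(ii) Take as blocks the $J=N_2$ slices with fixed $j$, transposed if necessary. Their effects have the form $\lambda_{ij}f_{jt}$. An estimator that is $o_p(J^{1/4}N^{-1/2})$ under $\mathbb P_0$ is so under $\mathbb Q$. Its error under $\mathbb Q$ is then $(c_0+o_p(1))J^{1/4}N^{-1/2}$.

(i) Take $J=1$ and the factor-$n$ flattening for some $n\in\cL$. The law $\mathbb Q$ also arises from
\[
\cA_{(n)}=u(\theta u'X_{(n)}+\zeta'/\sqrt2),
\]
where $\zeta\sim\mathcal N(0,I_q)$ is independent of $(X,u)$ and, given $\cF=\sigma(X,u,\zeta)$, the columns of $\varepsilon_{(n)}$ are independent $\mathcal N(0,I-uu'/2)$. The squared singular value of $\cA_{(n)}$ has the law $(\theta^2+1/2)\chi^2_q$, so it exceeds $q/4=\nu_n^2/4$ wpa1. The stated assumptions hold with $V_n^0$ spanned by $u$ and the other $V_l^0$ equal to zero.

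The estimator $\check\beta$ is regular and efficient at zero in the model $\{\mathbb P_\beta\}$. Such an estimator is asymptotically linear in the score (van der Vaart, 1998, Lemma 8.14). That is, $\sqrt N\check\beta=N^{-1/2}\ip XY+o_p(1)$ under $\mathbb P_0$, and hence under $\mathbb Q$. Under $\mathbb Q$ the term $N^{-1/2}\ip{X_{(n)}}{S_uX_{(n)}}$ has mean zero and variance at most $2\theta^2/m\to0$. So $\sqrt N\check\beta\to_d\mathcal N(0,1)$, while $\sqrt N\beta^0=-c_0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:svd}]
At $\beta^0$ the matrix in the statement is within $\sqrt K|\varepsilon|_1$ of a matrix of rank at most $r$. So the chosen $V$ has $|\cM_V(\cA+\varepsilon)|_1\le\sqrt K|\varepsilon|_1$, and hence $|\cM_V\cA|_1\le C|\varepsilon|_1$. Since $G_n(\cM_V\cA)$ has rank at most $r$, $|\cM_V\cA|_0\le r|\cM_V\cA|_1$. The criterion at $\beta^0$ is thus $O_p(\sqrt N)$, and the proof of Theorem~\ref{thm:rate} applies.

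Next write $B=D+E$ with $D=G_n(\cA)(I-\hQ)$ and $E=G_n(e)(I-\hQ)$. Then $\|D\|\le\kappa\sqrt N+|e|_1$, and the columns of $D$ lie in $U_n^0$. Feasibility of $U^0$ gives $\|(I-\hP)D\|=o_p(\sqrt N)$, so $\tr D=\tr(\hP D\hP)+o_p(\sqrt N)$. By \eqref{loc}, $\|\hP E\hP\|=o_p(\sqrt N)$ and
\[
\tr E=\ip Ze-\tr\{\hQ G_n(e)\hQ\}=\ip Ze+o_p(\sqrt N).
\]
Finally, $(\hP B\hP)_r-\hP D\hP$ has rank at most $2r$ and norm at most $2\|\hP E\hP\|$. These facts give \eqref{goal}.
\end{proof}

\subsection{Supplementary results}\label{s:supp}

The first lemma is the standard net bound.

\begin{lemma}\label{l:net}
Let $F$ be a random form, linear in each of $j$ vectors whose lengths sum to $m$. Suppose $\E e^{tF}\le e^{t^2v^2}$ for all $t$ and all fixed unit arguments. Then the supremum of $|F|$ over unit arguments is at most $C_jv\sqrt{m+x}$ with probability at least $1-2e^{-x}$.
\end{lemma}

\begin{proof}
A product of $1/(2j)$-nets of the spheres can be chosen with at most $(1+4j)^m$ points. By multilinearity the supremum is at most twice the maximum over these points. Apply a union bound.
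\end{proof}

\begin{lemma}\label{l:noise}
Under Assumption~\ref{a:err}, for $\cF$-measurable $Z_k\in\cK$:
\begin{itemize}
\item[(i)] $\ip{Z_k}\varepsilon=O_p(\sqrt N)$, $\|G_n(\varepsilon)\|=O_p(\sqrt N)$ and $\|\varepsilon_{(n)}\|=O_p(\nu_n)$;
\item[(ii)] $|\varepsilon|_2=O_p(\bar\rho\sqrt N)$;
\item[(iii)] $\|P_SG_n(\varepsilon)P_S\|=o_p(\sqrt N)$ for any $\cF$-measurable subspace $S$ of dimension $o_p(N_n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on $\cF$. The first claim in (i) follows from $\|Z_k\|_F\le c\sqrt N$. Claim (ii) is trivial if $|\cL|=1$.

In case (a) use Lemma~\ref{l:net}. The form $a'G_n(\varepsilon)b$ has $v\lesssim\nu_n$ and $m=2N_n$, or $m=2\dim S$ when restricted to $S$. The form $a'\varepsilon_{(n)}b$ has $v\lesssim1$ and $m\lesssim\nu_n^2$. This proves (i) and (iii). For (ii), fix a support with at least two elements, and let $n$ be its longest dimension. Then $\ip{Z_k}{H\varepsilon}$ is multilinear in the vectors defining $H$, with $m\le2dN_n$. By \eqref{K} it has $v\lesssim\rho\nu_n$, so $v\sqrt m\lesssim\rho\sqrt N$.

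In case (b) it suffices to treat one summand. We use Theorem 1.1 of Vershynin (2011). It states that if $A$ is $q\times m$ with independent mean zero entries whose $p'$-th absolute moments are at most one, $p'\in(4,5)$, and $B$ is a non-random $m'\times q$ matrix, then
\[
\E\|BA\|\le C_{p'}\|B\|(\sqrt m+\sqrt{m'}).
\]
Taking $A=\varepsilon_{(n)}'$ with $B=Z_{(n)}$ or $B=I$ proves (i).

Write $\varepsilon=\varepsilon^\le+\varepsilon^>$, where $\varepsilon^\le$ is the recentred truncation at level $\tau$. It is sub-Gaussian with scale $C\tau$. For (ii) take $\tau=N^{1/p}$. Case (a) gives $|\varepsilon^\le|_2=O_p(\rho\tau\sqrt N)$. Also $\E\|\varepsilon^>\|_F^2\le CN\tau^{2-p}=C\tau^2$, so $|\varepsilon^>|_2\le c\rho\sqrt N\|\varepsilon^>\|_F=O_p(\rho\tau\sqrt N)$.

For (iii) keep $\tau$ fixed. The part $\varepsilon^\le$ contributes $o_p(\sqrt N)$ by case (a). For $4<p'<\min(p,5)$, the entries of $\varepsilon^>$ have $L^{p'}$ norms at most $C\tau^{1-p/p'}$. Vershynin's bound gives $\E\|G_n(\varepsilon^>)\|\le C\tau^{1-p/p'}\sqrt N$. Since $\tau$ is arbitrary, (iii) follows.
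\end{proof}

\begin{thebibliography}{99}\small
\bibitem{als} Ahn, S. C., Y. H. Lee and P. Schmidt (2013). Panel data models with multiple time-varying individual effects. \emph{Journal of Econometrics} 174, 1--14.
\bibitem{awz} Armstrong, T. B., M. Weidner and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
\bibitem{bai} Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.
\bibitem{blm} Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem{cf} Chen, K. and H. Freeman (2026). Linear regression with common unobserved heterogeneity. arXiv:2610.25589.
\bibitem{fglp} Feng, G., J. Gao, F. Liu and B. Peng (2024). Estimation and inference for three-dimensional panel data models. arXiv:2404.08365.
\bibitem{fr} Freeman, H. (2022). Linear multidimensional regression with interactive fixed-effects. arXiv:2209.11691, revised version.
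\bibitem{fk} Freeman, H. and D. Kristensen (2026). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.
\bibitem{gl} Goldenshluger, A. and O. Lepski (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Annals of Statistics} 39, 1608--1632.
\bibitem{hi} Higgins, A. (2021). Fixed $T$ estimation of linear panel data models with interactive fixed effects. arXiv:2110.05579.
\bibitem{jls} Jin, S., X. Lu and L. Su (2025). Three-dimensional heterogeneous panel data models with multi-level interactive fixed effects. \emph{Journal of Econometrics}.
\bibitem{kss} Kapetanios, G., L. Serlenga and Y. Shin (2021). Estimation and inference for multi-dimensional heterogeneous panel datasets with hierarchical multi-factor error structure. \emph{Journal of Econometrics} 220, 504--531.
\bibitem{la} Lata\l a, R. (2005). Some estimates of norms of random matrices. \emph{Proceedings of the American Mathematical Society} 133, 1273--1282.
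\bibitem{tao} Tao, T. (2016). A symmetric formulation of the Croot--Lev--Pach--Ellenberg--Gijswijt capset bound. Blog post, \emph{What's New}.
\bibitem{ts} Tomioka, R. and T. Suzuki (2013). Convex tensor decomposition via structured Schatten norm regularization. \emph{Advances in Neural Information Processing Systems} 26.
\bibitem{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem{ve} Vershynin, R. (2011). Spectral norm of products of random and deterministic matrices. \emph{Probability Theory and Related Fields} 150, 471--509.
\bibitem{zhu} Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
\end{thebibliography}
\end{document}
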